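# Half a Derivative: The Sharp Sensitivity Penalty for Deterministic Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truly Deterministic Policy Optimization (TDPO) guarantees improvement by penalizing both the change in a policy's actions and the change in its Jacobian. We determine how much of this derivative penalty is needed for smooth, invertible deterministic dynamics. At any non-degenerate policy whose action gradient stays away from zero on the visited states, a squared Hölder norm of order $\alpha<1$ is a valid penalty if and only if $\alpha>1/2$ and the visitation distribution passes a test involving only constant action offsets. For stable controllable linear systems with a smooth initial density, the threshold is $\max\{1/2,\,1-\log\gamma/\log r_*\}$, where $r_*$ is the modulus of the fastest closed-loop pole. We also identify the best way to combine TDPO's two Hessians. When the visitation distribution is smooth, their weighted sum can be replaced by a matrix geometric mean, and no combination of smaller order is valid. As a consequence, the TDPO steps for all dyadic settings of its penalty ratio can be added together without losing the improvement guarantee.

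---

A monotonic improvement guarantee consists of an expected advantage and a penalty that covers the shift in the visited states. For stochastic policies, the penalty compares action distributions one state at a time [1, 2]. Saleh, Ghaffari, Bretl and West [3] obtained a guarantee for deterministic policies by adding a second penalty, on the change in the policy's Jacobian. This *sensitivity* penalty charges an update for a full derivative, so it discourages the learning of fine detail. We ask how much of a derivative is really needed.

The derivation in [3] suggests a second question. It first reaches the geometric mean of two quadratic forms. That expression need not have a Hessian, so it is relaxed to a weighted arithmetic mean with a free weight [3, Section B.5]. Positive definite matrices have a geometric mean of their own [4], whose quadratic form lies *below* the scalar geometric mean. Is this smaller form still a valid penalty?

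Earlier work does not answer either question. Lipschitz MDPs admit guarantees for parametric gradient steps [5], for deterministic policies with exploration noise [6], and for changes measured in the Wasserstein distance [7]. Hölder exponents have been used to describe value functions and payoffs under expanding dynamics [8, 9]. Here the value function is smooth, and the exponent belongs to the update. Reisinger, Stockinger and Zhang [10] observed that gradient steps on feedback controls lose regularity, and avoided the loss by changing the step. Recent convergence results for Wasserstein policy gradients concern entropy-regularized policies [11, 12]. To our knowledge, the bound of [3] is the sharpest earlier second-order bound in uniform norms for nonparametric deterministic updates, and no matching necessary condition was known.

Our tools come from analysis. The error of the surrogate behaves like a Young integral $\int h\,dh$, for which the exponent $1/2$ and lacunary counterexamples are classical [13]. We estimate it with Bony's paraproduct [14], which was applied to Young integrals in [15]. Testing on constants is in the spirit of the $T(1)$ theorem [16]. The matrix result uses Heinz's inequality [17]. Geometric means of Gram matrices [18] and resolvent sums for fractional powers [19] are familiar in numerical analysis.

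Our contributions are: (1) an improvement bound of fractional order, which needs no trust region and covers non-Lipschitz updates; (2) matching necessary conditions, which hold system by system and include the endpoint exponents; (3) an on-policy quadratic penalty of optimal order, with a corresponding update rule; and (4) explicit thresholds for fixed initial states and for linear systems.

## 1 Background

**MDP preliminaries.** States lie in $\mathbb R^d$, actions lie in $\mathbb R^m$, and $s_{n+1}=f(s_n,a_n)$. The reward $R$ is bounded, $\gamma\in(0,1)$, and the initial distribution $\mu$ is arbitrary. All policies are deterministic. We write $V^\pi,Q^\pi,A^\pi$ for the value, action-value and advantage functions, and $\eta_\pi=\mathbb E_\mu V^\pi$ for the payoff. For the current policy $\pi$, put
$$F(s)=f(s,\pi(s)),\qquad B(s)=\partial_af(s,\pi(s)),\qquad g(s)=\nabla_aQ^\pi(s,\pi(s)).$$
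The state at time $n$ has law $\mu_n=F^n_\#\mu$, and the visitation distribution is $\rho=(1-\gamma)\sum_{n\ge0}\gamma^n\mu_n$. Throughout, we assume the following.

- **(A1)** $f$, $R$, $\pi$ and $Q^\pi$ are $C^2$, with bounded first and second derivatives.
- **(A2)** $F$ is $L$-Lipschitz, where $L\ge1$ and $\gamma L<1$.
- **(A3)** $F$ is a diffeomorphism of $\mathbb R^d$ whose inverse is $\ell$-Lipschitz, where $\ell\ge1$.

The system may be nonlinear and underactuated. Section A.8 discusses the assumptions.

**Mathematical notation.** Let $\omega_h(r)=\sup_{|s-s'|\le r}|h(s)-h(s')|$. For $0<\alpha\le1$, define
$$\|h\|_{C^\alpha}=\|h\|_\infty+\sup_{r>0}\frac{\omega_h(r)}{r^\alpha},\qquad \|h\|_*^2=\|h\|_\infty^2+\int_0^\infty\Big(\frac{\omega_h(r)}r\Big)^2dr.$$
The second is a Besov norm of order $1/2$. Direct integration gives
$$\omega_h(r)\le\|h\|_*\sqrt r,\qquad \|h\|_*^2\le4\|h\|_\infty\|h\|_{C^1},\qquad \|h\|_*\le C\|h\|_{C^\alpha}\quad(\alpha>1/2).\tag{1}$$
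The space $C^1_b$ consists of the continuously differentiable functions with finite $C^1$ norm. Constants $c,C>0$ may depend on $f,R,\pi,\gamma,\alpha$, and never on the update. They depend on $\mu$ only in the necessity proofs and the examples.

**Policy improvement preliminaries.** For an update $\pi\to\pi+h$, define the *second-order term* $\mathcal E(h)$ by
$$(1-\gamma)(\eta_{\pi+h}-\eta_\pi)=\mathbb E_{s\sim\rho}\big[A^\pi(s,\pi(s)+h(s))\big]+\mathcal E(h).\tag{2}$$
With the sensitivity term read as a distance between Jacobians [3, Section 2.1], the proofs of [3, Theorems B.6 and B.7] give
$$|\mathcal E(h)|\le C\|h\|_\infty\|h\|_{C^1}\le C\|h\|_{C^1}^2.\tag{3}$$
For $h\in C^1_b$, the limit $q(h)=\lim_{\epsilon\to0}\epsilon^{-2}\mathcal E(\epsilon h)$ exists and is a quadratic form (Lemma A.2).

## 2 Monotonic Policy Improvement with a Fractional Penalty

Call $\alpha$ *admissible* if, for some finite constant $C$, every $h\in C^\alpha$ satisfies $\mathcal E(h)\ge-C\|h\|_{C^\alpha}^2$. By (2), any update whose expected advantage covers this penalty does not decrease the payoff. Inequality (3) says that $\alpha=1$ is admissible.

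Smaller exponents are governed by the response of the system to constant action offsets. Define
$$K_\alpha=\sup_{a\ne0}\ \sup_{\|\phi\|_{C^\alpha}\le1}\ \frac1{|a|}\,\mathbb E_{s\sim\rho}\big[\phi(f(s,\pi(s)+a))-\phi(F(s))\big]\in[0,\infty].$$
The inner supremum is the dual form of the Wasserstein distance, with Hölder test functions in place of Lipschitz ones. Thus $K_\alpha$ is a fractional analogue of the constant $L_\pi$ of [3].

**Theorem 2.1.** *Let $0<\alpha<1$ and $K_\alpha<\infty$. Every $h\in C^\alpha$ satisfies*
$$|\mathcal E(h)|\le C\big(\|h\|_*^2+K_\alpha\|h\|_\infty\|h\|_{C^\alpha}\big).\tag{4}$$

For the converse, call $\pi$ *non-degenerate* if
$$\rho\{s:\ s\text{ is not periodic under }F,\ B(s)\ne0,\ g(F(s))\ne0\}>0.$$
That is, the agent can sometimes influence a later state at which its action gradient is nonzero.

**Theorem 2.2.** *If $\pi$ is non-degenerate, no $\alpha\le1/2$ is admissible. In fact, $q$ is unbounded below on the compactly supported $C^2$ functions with $\|h\|_{C^{1/2}}\le1$.*

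**Theorem 2.3.** *Suppose that $\pi$ is non-degenerate and $\inf_{\operatorname{supp}\rho}|g|>0$. Then $\alpha\in(0,1)$ is admissible if and only if*
$$\alpha>1/2\qquad\text{and}\qquad K_\alpha<\infty.$$

The proofs are in Sections A.3 to A.5.

### 2.1 On the Interpretation of the Penalty

The sensitivity penalty is a squared difference quotient with an infinitesimal step. The norm $\|h\|_*$ integrates the same squared quotient over all steps. By (1), the bound (4) is at most a constant multiple of the first bound in (3), and it can be polynomially smaller. For example, take $\alpha\ge1/2$ and $h(s)=(1+\lambda^{-\alpha}\sin\lambda s^{(1)})a$ with a fixed vector $a$. As $\lambda\to\infty$, the first bound in (3) grows like $\lambda^{1-\alpha}$, while (4) stays bounded.

Half a derivative is needed because two ripples in an update can interact. A ripple of amplitude $\epsilon$ and frequency $\lambda$ bunches the next states into stripes, with density contrast of order $\epsilon\lambda$. A second ripple can place worse actions on exactly those stripes. The resulting loss has order $\epsilon^2\lambda$, and the expected advantage does not detect it. Since this loss is already present in $q$, shrinking the trust region does not remove it.

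## 3 Quadratic Modeling by a Matrix Geometric Mean

Consider updates $h=\Phi x$, where $\Phi(s)$ has finitely many columns in $C^1_b$, linearly independent in $L^2(\rho)$. Up to a factor of two, the on-policy Hessians used by TDPO are given by
$$x^TH_1x=\mathbb E_\rho\|Dh\|_F^2,\qquad x^TH_2x=\mathbb E_\rho|h|^2.$$
In this section, assume that $\rho$ has a density in $W^{1,1}(\mathbb R^d)$, and that $|\nabla\log\rho|\le\sigma$ holds $\rho$-almost everywhere for a function $\sigma\in L^2(\rho)$. Define
$$x^T\bar H_1x=x^TH_1x+\mathbb E_\rho\big[(1+\sigma^2)|h|^2\big],\qquad H_\#=H_2^{1/2}\big(H_2^{-1/2}\bar H_1H_2^{-1/2}\big)^{1/2}H_2^{1/2}.$$
If $\sigma$ is constant, then $\bar H_1=H_1+(1+\sigma^2)H_2$, so only TDPO's own matrices are involved.

A linear change of coordinates gives $H_2=I$, $\bar H_1=\Sigma^2$ and $H_\#=\Sigma$, with $\Sigma\succeq I$ diagonal. We call these the *diagonal coordinates*. In them, Cauchy–Schwarz shows that for all $t>0$,
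$$x^TH_\#x\le\sqrt{(x^T\bar H_1x)(x^TH_2x)}\le\tfrac12x^T(t\bar H_1+t^{-1}H_2)x.$$
The derivation in [3] passes from a term like the middle one to the right-hand one. The left-hand term is already enough.

**Theorem 3.1.** *There are constants $C,\delta_0>0$, independent of the features and their number, with the following properties.*

*(a) For every $x$, we have $|q(\Phi x)|\le C\,x^TH_\#x$.*

*(b) If $\sigma$ is constant and $\log\rho$ is $\sigma$-Lipschitz, then $|\mathcal E(\Phi x)|\le C\,x^TH_\#x$ whenever $\|\Phi x\|_{C^1}\le\delta_0/(1+\sigma)$.*

*(c) Let $\pi$ be non-degenerate, and let $\Gamma:[1,\infty)\to[0,\infty)$ be non-decreasing. Suppose that for all features and all $x$,*
$$q(\Phi x)\ge-x^TH_2^{1/2}\,\Gamma\big(H_2^{-1/2}\bar H_1H_2^{-1/2}\big)H_2^{1/2}x.$$
*Then $\Gamma(z)\ge c\sqrt z$ for some $c>0$ and all large $z$.*

The proof is in Section A.6. In part (c), the plain Wasserstein penalty corresponds to a constant $\Gamma$, and TDPO to an affine one. The optimal order can be attained without computing a matrix square root.

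> **Algorithm 1: Summed TDPO step**
> 1. Compute the policy gradient $b=\mathbb E_\rho[\Phi^Tg]$ and an integer $J\geq 0$ with $\bar H_1\preceq4^JH_2$.
> 2. For $j=0,\dots,J$, solve $(2^{-j}\bar H_1+2^jH_2)\,x_j=b$.
> 3. Update the policy with $x=\tau\sum_jx_j$.

**Corollary 3.2.** *In the setting of Theorem 3.1(b), there is $\tau_0>0$, independent of $\Phi$ and $J$, such that every step with $0<\tau\le\tau_0$ and $\|\Phi x\|_{C^1}\le\delta_0/(1+\sigma)$ satisfies*
$$(1-\gamma)(\eta_{\pi+\Phi x}-\eta_\pi)\ \ge\ \frac\tau2\sum_{j=0}^Jb^Tx_j\ \ge\ \frac\tau5\,b^TH_\#^{-1}b\ \ge\ 0.$$

*Proof.* Taylor's theorem in the action, Theorem 3.1(b) and $H_2\preceq H_\#$ bound the left side below by $b^Tx-C_0x^TH_\#x$. Let $P=\sum_j(2^{-j}\bar H_1+2^jH_2)^{-1}$. For $1\le z\le2^J$,
$$\frac25\le\sum_{j=0}^J\frac1{2^{-j}z+2^j/z}\le4.$$
The lower bound comes from a term with $2^{-j}z\in[1,2]$, and the upper bound from two geometric series. In diagonal coordinates, this gives $P\succeq\frac25H_\#^{-1}$ and $PH_\#P\preceq4P$. Since $x=\tau Pb$, we may take $\tau_0=1/(8C_0)$. ∎

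The gains of the $J+1$ tunings therefore add, whereas convexity would only justify averaging the steps. For instance, if $\Sigma=\operatorname{diag}(2^0,\dots,2^J)$ and $b_j^2=2^j$, then $b^TH_\#^{-1}b=J+1$. In contrast, $b^T(t\bar H_1+t^{-1}H_2)^{-1}b\le4$ for every $t$. If $t$ is fixed before $b$ is known, the ratio of these two quantities is at least $2^{J/2}$ for a gradient at one end of this spectrum.

## 4 Examples

The constant $K_\alpha$ can be analyzed in the main cases of interest. Section A.7 contains the proof.

**Proposition 4.1.** *Let $1/2\le\alpha<1$.*

*(a) If $\rho$ has an atom at a state where $B\ne0$, then $K_\alpha=\infty$.*

*(b) If $\mu$ has a $W^{1,1}$ density and $\gamma\ell^{1-\alpha}<1$, then $K_\alpha<\infty$.*

*(c) Let $f$ and $\pi$ be linear, with $(F,B)$ controllable, and let $\mu$ have a $W^{1,1}$ density. Suppose that the smallest modulus $r_*$ of an eigenvalue of $F$ lies in $(0,1)$. Then $K_\alpha<\infty$ if and only if $\gamma<r_*^{1-\alpha}$.*

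### 4.1 Fixed and Random Initial States

A fixed initial state is the setting in which the DeVine estimator of [3] recovers exact gradients. There, under the hypotheses of Theorem 2.3, part (a) shows that no $\alpha<1$ is admissible. TDPO's full derivative is then the right order. With a $W^{1,1}$ initial density, part (b) shows that the full derivative is never needed, since $\gamma\ell^{1-\alpha}<1$ for $\alpha$ near one.

### 4.2 Linear Systems

For systems as in part (c) that satisfy the hypotheses of Theorem 2.3, the admissible exponents in $(0,1]$ are exactly
$$\alpha>\max\Big\{\frac12,\ 1-\frac{\log\gamma}{\log r_*}\Big\}.$$
One such system is $s'=r_*s+a$ with $\pi=0$, reward $1+\tanh s$, and a smooth compactly supported $\mu$.

The ratio $\log\gamma/\log r_*$ is the discount rate divided by the fastest decay rate, so it does not depend on the unit of time. Faster stabilization raises the threshold, because it concentrates the visited states near the equilibrium.

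## 5 Discussion

The sensitivity penalty of [3] cannot be dropped at any non-degenerate policy. Its necessary order lies between one half and one, and is determined by the response to constant offsets when the action gradient stays away from zero. For smooth visitation distributions, the matrix geometric mean attains order one half using TDPO's own linear systems.

These results concern a single update with exact advantages. As in [3], the constants depend on the smoothness of the current policy, and we do not prove a convergence rate. We have not evaluated Algorithm 1 numerically. Contact discontinuities and non-invertible dynamics are outside our assumptions.

## A Theoretical Proofs and Derivations

All proofs use the bilinear form
$$\Lambda(\phi,k)=\int\nabla\phi\cdot Xk\,d\rho,\qquad X(s)=DF(s)^{-1}B(s),$$
where $\phi$ is scalar and $k$ is $\mathbb R^m$-valued. To first order, the state displacement $Xa$ has the same effect as the action offset $a$. By (A1) and (A3), we have $X,g\in C^1_b$, and $F^{-1}$ has bounded second derivatives. We also use
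$$\rho=(1-\gamma)\mu+\gamma F_\#\rho,\qquad\text{and hence}\qquad\gamma F_\#\rho\le\rho.\tag{5}$$
Lemma A.2 reduces $\mathcal E$ to $\Lambda$. Lemma A.4 bounds $\Lambda$ from above, and Lemma A.5 constructs the updates used in the lower bounds.

### A.1 Elementary Estimates

Let $S_j$ denote convolution with a fixed smooth probability kernel, rescaled to have support in the ball of radius $2^{-j}$. Put $\Delta_0=S_0$, and $\Delta_j=S_j-S_{j-1}$ for integers $j\ge1$. The gradient of the kernel has mean zero, and $\omega_u(2r)\le2\omega_u(r)$. Therefore
$$\begin{aligned}\|u-S_ju\|_\infty+2^{-j}\|DS_ju\|_\infty&\le C\omega_u(2^{-j})&&(j\in\mathbb R),\\ \|\Delta_ju\|_\infty+2^{-j}\|D\Delta_ju\|_\infty&\le C\omega_u(2^{-j})&&(j\ge1).\end{aligned}\tag{6}$$
For $j=0$, the second left side is at most $C\|u\|_\infty$.

Let $\|\cdot\|$ be either $\|\cdot\|_*$ or $\|\cdot\|_{C^\alpha}$. The definitions give
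$$\|S_ju\|\le\|u\|,\qquad\|v\cdot u\|\le C\|v\|_{C^1}\|u\|,\qquad\|u\circ T\|\le\max\{1,\operatorname{Lip}T\}\,\|u\|.\tag{7}$$

**Lemma A.1.** *Let $\beta>1$ and $0<\alpha<1$. If $\|u_j\|_\infty\le\beta^{-j\alpha}$ and $\|Du_j\|_\infty\le\beta^{j(1-\alpha)}$ for $j\ge0$, then $\|\sum_{j\le J}u_j\|_{C^\alpha}\le C(\alpha,\beta)$ for all $J$.*

*Proof.* The sup norms are summable. To bound an increment over a distance $r$, use the derivative bound when $\beta^jr\le1$ and the sup bound otherwise. Both geometric sums are at most $Cr^\alpha$. ∎

### A.2 Reducing the Second-order Term to $\Lambda$

Fix $\bar L>L$ with $\gamma\bar L<1$. For $h\in C^1_b$ and $t\in[0,1]$, define
$$G=f(\cdot,\pi+h),\qquad T_t=F^{-1}\circ f(\cdot,\pi+th),\qquad g_h=\int_0^1\nabla_aQ^\pi(\cdot,\pi+th)\,dt.$$
There is $\delta>0$ such that $\|h\|_{C^1}\le\delta$ implies
$$\operatorname{Lip}G\le\bar L,\quad\|g_h\|_{C^1}\le C,\quad|T_t(s)-s|\le C|h(s)|,\quad\|DT_t-I\|_\infty\le C\|h\|_{C^1}\le\tfrac12.\tag{8}$$
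Each $T_t$ is then a diffeomorphism, and $T_t^{-1}(s)$ is jointly $C^1$ in $(t,s)$.

**Lemma A.2.** *For $\|h\|_{C^1}\le\delta$, let $h_t=h\circ T_t^{-1}$ and $\phi_t=\sum_{n\ge1}\gamma^n(g_h\cdot h)\circ G^n\circ T_t^{-1}$. Then*
$$\Big|\mathcal E(h)-\int_0^1\Lambda(\phi_t,h_t)\,dt\Big|\le C\|h\|_{C^1}\sup_t\int|h_t|^2d\rho.\tag{9}$$
*Consequently, for every $h\in C^1_b$,*
$$q(h)=\Lambda(Mh,h),\qquad Mh=\sum_{n\ge1}\gamma^n(g\cdot h)\circ F^n.\tag{10}$$

*Proof.* We have $A^\pi(\cdot,\pi+h)=g_h\cdot h$. The Bellman equations show that $U=V^{\pi+h}-V^\pi$ satisfies $U=g_h\cdot h+\gamma U\circ G$. Hence $\phi_t=\gamma U\circ G\circ T_t^{-1}$. In particular, $\phi_0=\gamma U\circ G$ and $\phi_1=\gamma U\circ F$. By (5),
$$(1-\gamma)(\eta_{\pi+h}-\eta_\pi)=\int(U-\gamma U\circ F)\,d\rho=\int g_h\cdot h\,d\rho+\int(\phi_0-\phi_1)\,d\rho.$$
So $\mathcal E(h)=\int(\phi_0-\phi_1)\,d\rho$.

Since $\phi_t\circ T_t$ does not depend on $t$, we have $-\partial_t\phi_t=\nabla\phi_t\cdot\big((\partial_tT_t)\circ T_t^{-1}\big)$. Moreover,
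$$\partial_tT_t(s)=DF(T_ts)^{-1}\,\partial_af(s,\pi(s)+th(s))\,h(s)=X(T_ts)h(s)+O(|h(s)|^2).$$
Finally, $\|\nabla\phi_t\|_\infty\le C\|h\|_{C^1}\sum_n(\gamma\bar L)^n$. Integrating in $t$ proves (9).

For (10), apply (9) to $\epsilon h$ and divide by $\epsilon^2$. As $\epsilon\to0$, the maps $G$, $T_t^{-1}$ and $g_{\epsilon h}$ converge locally in $C^1$ to $F$, the identity and $g$. The same geometric series justifies dominated convergence. ∎

### A.3 Proof of Theorem 2.1

Fix $\alpha\in(0,1)$. For $1\le N\le\infty$, put $\|\phi\|_{\alpha,N}=\|\phi\|_{C^\alpha}+\|\nabla\phi\|_\infty/N$ and
$$\kappa(N)=\sup\big\{|\Lambda(\phi,a)|:\ \phi\in C^1_b,\ \|\phi\|_{\alpha,N}\le1,\ a\in\mathbb R^m,\ |a|\le1\big\}.$$
Then $\kappa(N)\le CN$, and $\kappa(N)$ increases to $\kappa(\infty)$. Finite $N$ is needed only in Section A.5.

**Lemma A.3.** *We have $\kappa(\infty)\le\ell K_\alpha$. If $\alpha\ge1/2$, then also $K_\alpha\le C(1+\kappa(\infty))$.*

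*Proof.* For the first claim, test $K_\alpha$ with $\pm\phi\circ F^{-1}$ and the offset $ta$, and let $t\downarrow0$.

For the second, mollification lets us assume $\phi\in C^1_b$, with $\|\phi\|_{C^\alpha}\le1$. Offsets with $|a|\ge1$ contribute at most $2$. For $|a|<1$, let $\Psi_t$ be the flow of the vector field $Xa$. The functions $\psi_t=\phi\circ F\circ\Psi_t$ satisfy $\|\psi_t\|_{C^\alpha}\le C$ and $\partial_t\psi_t=\nabla\psi_t\cdot Xa$ for $t\in[0,1]$. Hence
$$\Big|\int(\psi_1-\psi_0)\,d\rho\Big|\le C\kappa(\infty)|a|.$$
Taylor's theorem gives $\|F\circ\Psi_1-f(\cdot,\pi+a)\|_\infty\le C|a|^2$. Replacing one map by the other inside $\phi$ costs at most $C|a|^{2\alpha}\le C|a|$. ∎

**Lemma A.4.** *For $\phi,k\in C^1_b$ and $1\le N\le\infty$, with $C$ independent of $N$,*
$$|\Lambda(\phi,k)|\le C\|\phi\|_*\|k\|_*+C\kappa(N)\|\phi\|_{\alpha,N}\|k\|_\infty.$$

*Proof.* By linearity, take $k=ve$, where $v$ is scalar and $e$ is a coordinate vector. Let $\psi=\sum_{j=0}^J(S_jv)\Delta_j\phi$. Then
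$$v\nabla S_J\phi-\nabla\psi=\sum_{j=0}^J\big[(v-S_jv)\nabla\Delta_j\phi-(\Delta_j\phi)\nabla S_jv\big].$$
By (6), Cauchy–Schwarz, and the inequality $2^j\omega(2^{-j})^2\le2\int_{2^{-j}}^{2^{1-j}}\omega(r)^2r^{-2}dr$,
$$\|v\nabla S_J\phi-\nabla\psi\|_\infty\le C\|\phi\|_\infty\|v\|_\infty+C\sum_{j\ge1}2^j\omega_\phi(2^{-j})\omega_v(2^{-j})\le C\|\phi\|_*\|v\|_*.\tag{11}$$
Next, use $\|S_jv\|_\infty+2^{-j}\|\nabla S_jv\|_\infty\le C\|v\|_\infty$ together with (6) and Lemma A.1. This gives $\|\psi\|_{C^\alpha}\le C\|v\|_\infty\|\phi\|_{C^\alpha}$. Also, (11) gives $\|\nabla\psi\|_\infty\le\|v\|_\infty\|\nabla\phi\|_\infty+C\|\phi\|_*\|v\|_*$. Since $\kappa(N)\le CN$, we obtain
$$|\Lambda(\psi,e)|\le\kappa(N)\|\psi\|_{\alpha,N}\le C\kappa(N)\|\phi\|_{\alpha,N}\|v\|_\infty+C\|\phi\|_*\|v\|_*.$$
By (11), $\Lambda(S_J\phi,ve)$ obeys a bound of the same form. Let $J\to\infty$ and use dominated convergence. ∎

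*Proof of Theorem 2.1.* First let $h\in C^1_b$ with $\|h\|_{C^1}\le\delta$. By (7) and (8), we have $\|\phi_t\|+\|h_t\|\le C\|h\|$ in both norms. Lemmas A.2, A.3 and A.4, with $N=\infty$, give (4).

For general $h$, we may assume that $\epsilon=\|h\|_*$ is finite and positive. If $\|h\|_\infty>\delta/2$, then boundedness of the reward gives $|\mathcal E(h)|\le C\le C'\epsilon^2$. Otherwise, let $\tilde h$ be the mollification of $h$ at radius $c_1^2\epsilon^2$. By (1) and (6),
$$\|h-\tilde h\|_\infty\le Cc_1\epsilon^2,\qquad\|D\tilde h\|_\infty\le C/c_1.$$
Fix $c_1$ so large that $\|\tilde h\|_{C^1}\le\delta$. Then (4) holds for $\tilde h$, whose norms are no larger than those of $h$.

Because $\gamma\bar L<1$, the function $V^{\pi+\tilde h}$ is $C$-Lipschitz. So $Q^{\pi+\tilde h}$ is $C$-Lipschitz in the action. The advantage decomposition lemma [1] writes $(1-\gamma)(\eta_{\pi+h}-\eta_{\pi+\tilde h})$ as an average of $A^{\pi+\tilde h}(s,\pi(s)+h(s))$, which is at most $C\|h-\tilde h\|_\infty$ in absolute value. The expected advantages in (2) also differ by at most $C\|h-\tilde h\|_\infty$. Thus $|\mathcal E(h)-\mathcal E(\tilde h)|\le C\epsilon^2$, which completes the proof. ∎

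### A.4 Proof of Theorem 2.2

The following construction randomizes the two ripples of Section 2.1, so that it needs no regularity of $\rho$.

**Lemma A.5.** *Let $\pi$ be non-degenerate. For every sufficiently large $\lambda$, there is a random compactly supported $C^2$ function $h_\lambda$, with the same law as $-h_\lambda$, such that*
$$\|h_\lambda\|_\infty\le2,\qquad\|Dh_\lambda\|_\infty\le C\lambda,\qquad\mathbb E\,q(h_\lambda)\le-c\lambda.$$

*Proof.* Let $\Omega$ be the set of periodic points. It is Borel and invariant under $F$ and $F^{-1}$. Choose a coordinate vector $e\in\mathbb R^d$ with
$$\rho\{s\notin\Omega:\ B(s)^Te\ne0,\ g(Fs)\ne0\}>0.$$
Let $p,w\in C_c^\infty(\mathbb R^d;\mathbb R^m)$ satisfy $|p|,|w|\le1$; they are chosen below. Draw $\theta$ uniformly from $[0,2\pi]$. Independently, draw $\zeta$ uniformly from the unit ball centered at $e$. With $z_0=iw$ and $z_1=p$, set
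$$h_\lambda(s)=\operatorname{Re}\sum_{j=0}^1z_j(s)\exp\big(i\lambda\zeta\cdot F^js+i\theta\big).$$
The symmetry and the two norm bounds are immediate.

Insert $h_\lambda$ into (10). The terms in which the derivative falls on an amplitude sum to $O(1)$ as $\lambda\to\infty$. Averaging the other terms over $\theta$ gives
$$\frac{\mathbb E_\theta\,q(h_\lambda)}\lambda=\frac12\operatorname{Re}\sum_{n\ge1}\sum_{j,l=0}^1\gamma^n\int i\,(g\cdot z_j)(F^ns)\;\zeta^TD(F^{n+j})X\bar z_l\;\exp\big(i\lambda\zeta\cdot(F^{n+j}s-F^ls)\big)\,d\rho+O(\lambda^{-1}),$$
where the dot product is bilinear. Including its factor $\gamma^n$, each integrand is bounded by $C(\gamma L)^n|z_l(s)|$, with $C$ independent of $p$ and $w$.

By the Riemann–Lebesgue lemma, $\mathbb E[\zeta\exp(i\lambda\zeta\cdot y)]\to0$ for $y\ne0$. For $y=0$, this expectation equals $e$. Unless $(n,j,l)=(1,0,1)$, the equality $F^{n+j}s=F^ls$ forces $s\in\Omega$. Using $(DF)X=B$ and dominated convergence, we find
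$$\limsup_{\lambda\to\infty}\frac{\mathbb E\,q(h_\lambda)}\lambda\le-\frac\gamma2\int(g\cdot w)(Fs)\;e^TB(s)p(s)\,d\rho+C\int_\Omega(|p|+|w|)\,d\rho.\tag{12}$$
The right side is strictly negative for the measurable functions
$$p=\mathbf 1_{\Omega^c}\frac{B^Te}{1+|B^Te|},\qquad w=\mathbf 1_{\Omega^c}\frac g{1+|g|}.$$
By (5), it is continuous under $L^1(\rho)$ convergence of functions bounded by one. It therefore remains negative for suitable $C_c^\infty$ approximations, which we take as $p$ and $w$. ∎

*Proof of Theorem 2.2.* For a large fixed $j_0$, take independent functions from Lemma A.5 and put
$$h=\sum_{j=j_0+1}^{j_0+J}2^{-j/2}h_{2^j}.$$
Lemma A.1 gives $\|h\|_{C^{1/2}}\le C$, uniformly in $J$. The cross terms of $q(h)$ have mean zero by symmetry, so $\mathbb E\,q(h)\le-cJ$. Some realization therefore has $q(h)\le-cJ$, which proves the second assertion.

If some $\alpha\le1/2$ were admissible, scaling would give $q(h)\ge-C\|h\|_{C^\alpha}^2\ge-C'\|h\|_{C^{1/2}}^2$. This is impossible for large $J$. ∎

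### A.5 Proof of Theorem 2.3

Sufficiency follows from Theorem 2.1 and (1). The condition $\alpha>1/2$ is necessary by Theorem 2.2.

Now let $\alpha>1/2$ be admissible, so that $q(h)\ge-C\|h\|_{C^\alpha}^2$ on $C^1_b$. By Lemma A.3, it suffices to bound $\kappa(N)$ uniformly in $N$. The constants below are independent of $N$ and $j$.

Fix a finite $N$. Choose $\phi$ and $a$ with $\|\phi\|_{\alpha,N}\le1$, $|a|\le1$ and $\Lambda(\phi,a)\ge\kappa(N)/2$. For $j\ge0$, the function $\psi=\phi-S_j\phi$ satisfies
$$\|\psi\|_\infty\le2^{-j\alpha},\qquad\|\psi\|_{\alpha,N}\le2,\qquad\Lambda(\psi,a)\ge\kappa(N)/2-C2^j.$$
Take a smooth function $\chi$ with $\chi(y)=1/y$ for $y\ge\frac12\inf_{\operatorname{supp}\rho}|g|^2$, and set
$$h=(\gamma^{-1}\psi\circ F^{-1}-\psi)\,\chi(|g|^2)\,g.$$
Then $h\in C^1_b$, $\|h\|_{C^\alpha}\le C$ and $\|h\|_\infty\le C2^{-j\alpha}$.

On a neighborhood of $\operatorname{supp}\rho$, we have $g\cdot h=\gamma^{-1}\psi\circ F^{-1}-\psi$. By (5), $F$ maps this support into itself. The series for $\nabla Mh$ therefore telescopes, giving $\nabla Mh=\nabla\psi$ on $\operatorname{supp}\rho$. Hence
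$$q(h-a)=\Lambda(\psi,h)-\Lambda(\psi,a)-\Lambda(Ma,h-a).$$
The last term is bounded, since $\|\nabla Ma\|_\infty\le C$. By Lemma A.4 and (1), the first term is at most $C+C2^{-j\alpha}\kappa(N)$. Admissibility now gives
$$-C\le q(h-a)\le C2^j+\big(C2^{-j\alpha}-\tfrac12\big)\kappa(N).$$
Choose $j$ with $C2^{-j\alpha}\le1/4$. Since $\kappa(N)$ is finite, rearranging bounds it independently of $N$. ∎

### A.6 Proof of Theorem 3.1

Write $|x|_H=(x^THx)^{1/2}$, and let $\|\cdot\|_\rho$ be the $L^2(\rho)$ norm. We need the following finite-dimensional form of Heinz's inequality [17].

**Lemma A.6.** *If a bilinear form satisfies $|Z(y,x)|\le c_1|y|_{\bar H_1}|x|_{H_2}$ and $|Z(y,x)|\le c_2|y|_{H_2}|x|_{\bar H_1}$, then $|Z(x,x)|\le\sqrt{c_1c_2}\,x^TH_\#x$.*

*Proof.* In diagonal coordinates, the hypotheses read $\|\Sigma^{-1}Z\|\le c_1$ and $\|Z\Sigma^{-1}\|\le c_2$. Put $Y=\Sigma^{-1/2}Z\Sigma^{-1/2}$. The matrix $Y^TY$ is similar to $(\Sigma^{-1}Z^T)(\Sigma^{-1}Z)$. Its spectral radius $\|Y\|^2$ is therefore at most $c_1c_2$. ∎

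For $\phi,k\in C^1_b$, the field $\phi Xk\rho$ belongs to $W^{1,1}$. Integration by parts gives
$$\Lambda(\phi,k)=-\int\phi\,\big[\operatorname{div}(Xk)+Xk\cdot\nabla\log\rho\big]\,d\rho.$$
Thus the derivative can be charged to either argument:
$$|\Lambda(\phi,k)|\le C\|\nabla\phi\|_\rho\|k\|_\rho,\qquad|\Lambda(\phi,k)|\le C\|\phi\|_\rho\big(\|Dk\|_\rho+\|(1+\sigma)k\|_\rho\big).\tag{13}$$

*Part (a).* Let $Z_n(y,x)=\Lambda((g\cdot\Phi y)\circ F^n,\Phi x)$. By (5), $\|u\circ F^n\|_\rho\le\gamma^{-n/2}\|u\|_\rho$. So (13) gives the hypotheses of Lemma A.6, with $c_1=C\gamma^{-n/2}L^n$ and $c_2=C\gamma^{-n/2}$. By (10),
$$|q(\Phi x)|\le\sum_{n\ge1}\gamma^n|Z_n(x,x)|\le C\sum_{n\ge1}(\gamma L)^{n/2}\;x^TH_\#x.$$
The series converges by (A2).

*Part (b).* Fix $h=\Phi x_0$ with $\|h\|_{C^1}\le\delta_0/(1+\sigma)$, where $\delta_0\le\delta$. A change of variables, (8) and the Lipschitz bound on $\log\rho$ give
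$$\|u\circ T_t^{\pm1}\|_\rho^2\le\Theta\|u\|_\rho^2,\qquad\Theta=\exp(C\delta_0).$$
Since $G=F\circ T_1$, it follows that $\|u\circ G^n\|_\rho\le(\Theta/\gamma)^{n/2}\|u\|_\rho$. Choose $\delta_0$ so that $\gamma\Theta\bar L<1$.

Holding $h$ fixed in $g_h$, $G$ and $T_t$, define the bilinear forms
$$Z_{n,t}(y,x)=\Lambda\big((g_h\cdot\Phi y)\circ G^n\circ T_t^{-1},\ (\Phi x)\circ T_t^{-1}\big).$$
Because $\sigma$ is constant, (13) gives the hypotheses of Lemma A.6, with $c_1=C(\Theta/\gamma)^{n/2}\bar L^n$ and $c_2=C(\Theta/\gamma)^{n/2}$. Therefore
$$|\Lambda(\phi_t,h_t)|\le\sum_{n\ge1}\gamma^n|Z_{n,t}(x_0,x_0)|\le C\sum_{n\ge1}(\gamma\Theta\bar L)^{n/2}\;x_0^TH_\#x_0.$$
The error in (9) is at most $Cx_0^TH_2x_0\le Cx_0^TH_\#x_0$. This proves (b).

*Part (c).* Use a single feature, namely a realization of $h_\lambda$ from Lemma A.5 with $q(h_\lambda)\le-c\lambda$. Then $H_2\le4$ and $\bar H_1\le C\lambda^2$. Also,
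$$c\lambda\le|q(h_\lambda)|\le C\|\nabla Mh_\lambda\|_\infty\|h_\lambda\|_\rho\le C\lambda\sqrt{H_2},$$
so $H_2$ is bounded below. Thus $\bar H_1/H_2\le C'\lambda^2$, and the hypothesis on $\Gamma$ gives $4\Gamma(C'\lambda^2)\ge c\lambda$ for all large $\lambda$. ∎

### A.7 Proof of Proposition 4.1

By Lemma A.3, it suffices to decide whether $\kappa(\infty)$ is finite.

*Part (a).* Let $s_0$ be the atom. Choose a unit vector $a$ and $\chi\in C_c^\infty$ with $\nabla\chi(0)\cdot X(s_0)a=1$. Put $\phi(s)=r\chi((s-s_0)/r)$. As $r\to0$, we have $\|\phi\|_{C^\alpha}\to0$, while $\Lambda(\phi,a)\to\rho\{s_0\}>0$.

*Part (b).* The densities satisfy
$$\mu_{n+1}=(\mu_n\circ F^{-1})\,|\det D(F^{-1})|,\tag{14}$$
and $\log|\det D(F^{-1})|$ has a bounded gradient. Hence $\|\nabla\mu_{n+1}\|_{L^1}\le\ell\|\nabla\mu_n\|_{L^1}+C$. It follows that $N_n=1+\|\nabla\mu_n\|_{L^1}\le C(1+n)\ell^n$.

Let $\phi\in C^1_b$, $\|\phi\|_{C^\alpha}\le1$ and $|a|\le1$. Applying (6) with and without integration by parts gives
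$$\Big|\int\nabla\Delta_j\phi\cdot Xa\,d\mu_n\Big|\le C\min\{2^{j(1-\alpha)},\,N_n2^{-j\alpha}\}.$$
The sum over $j$ is at most $CN_n^{1-\alpha}$. Thus $\kappa(\infty)\le C\sum_n\gamma^nN_n^{1-\alpha}$, which is finite if $\gamma\ell^{1-\alpha}<1$.

*Part (c).* Here $N_n\le C(1+\|F^{-n}\|)$ and $\|F^{-n}\|^{1/n}\to1/r_*$. So the same series converges when $\gamma<r_*^{1-\alpha}$.

Conversely, take $v\in\mathbb C^d\setminus\{0\}$ with $v^TF=zv^T$ and $|z|=r_*$. Controllability gives $v^TB\ne0$. We can therefore choose a real unit vector $a$ and rescale $v$ so that $v^TXa=1$. Let
$$\phi(s)=\sum_{n=0}^Jr_*^{n\alpha}\tanh\big(r_*^{-n}\operatorname{Re}v^Ts\big).$$
By Lemma A.1, $\|\phi\|_{C^\alpha}\le C$. Every summand contributes a non-negative function to $\nabla\phi\cdot Xa$. For the $n$th summand, use $\rho\ge(1-\gamma)\gamma^n\mu_n$ and $r_*^{-n}|v^TF^ns|=|v^Ts|$. This gives
$$\Lambda(\phi,a)\ge(1-\gamma)\,\mathbb E_\mu\big[\operatorname{sech}^2|v^Ts|\big]\sum_{n=0}^J(\gamma r_*^{\alpha-1})^n.$$
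The right side is unbounded in $J$ when $\gamma\ge r_*^{1-\alpha}$. ∎

### A.8 The Discussion of Assumptions

**Smoothness and invertibility.** Assumptions (A1) and (A2) are a smooth version of the hypotheses of [3], which include Lipschitz bounds in the action on $Q^\pi$ and $\nabla_sQ^\pi$. Here stability is required only of the current policy. The condition on $Q^\pi$ follows from the others when $\gamma L^2<1$, since $\|D^2(F^n)\|_\infty\le CnL^{2n}$. Assumption (A3) is additional. It holds whenever $\|DF-I\|_\infty<1$, as for a smooth, globally Lipschitz continuous-time system controlled at a high enough rate.

**Non-degeneracy.** Some such condition is needed in Theorem 2.2. If $g\circ F=0$ holds $\rho$-almost everywhere, then by (5) every term of (10) that contains $Dh$ vanishes. In that case $|q(h)|\le C\|h\|_\infty^2$.

**Regularity of the visitation distribution.** Theorem 3.1(a) requires finite Fisher information $I(\rho)=\mathbb E_\rho|\nabla\log\rho|^2$. From (14), $\sqrt{I(\mu_{n+1})}\le\ell\sqrt{I(\mu_n)}+C$. By convexity of $I$, it is enough that $I(\mu)<\infty$ and $\gamma\ell^2<1$.

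The hypothesis of Theorem 3.1(b) is stronger. It holds if $\log\mu$ is Lipschitz and $F$ is an isometry, as for an undamped linear oscillator in energy coordinates. It also holds if $\log\mu$ is Lipschitz and $\mu_1\le\beta\mu$ with $\gamma\beta\ell<1$. In that case (14) gives $|\nabla\mu_n|\le C(1+n)(\beta\ell)^n\mu$, and summing gives $|\nabla\rho|\le C\mu\le C'\rho$. Neither regularity hypothesis is used in Section 2.
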